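# The Distribution of the Lasso in Clustered RCTs When the Selected Model Is Large

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered randomized controlled trials (RCTs) can have more baseline covariates than clusters, but the design-based limit theorem for the lasso in these trials holds the number of covariates fixed. This article approximates the randomization distribution of all lasso coefficients simultaneously when there are $m$ clusters, possibly far more than $m$ candidate covariates, and about $k$ selected ones. The Knight–Fu distribution can fail once $k$ exceeds $\sqrt m$. We show that a nonrandom shift in the mean of its Gaussian score repairs it. Up to logarithmic factors, and under conditions on the covariate correlations, the shifted approximation holds for $k\ll m^{3/4}$ in every finite population and for $k\ll m$ in most populations. In the second case its error is of order $\sqrt{k/m}$ for $k\ge\sqrt m$, which is optimal. The results require neither selection consistency nor a nonsingular score covariance, and they hold uniformly over a grid of penalties.

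## 1. Introduction

Trials that randomize schools, clinics, or communities usually have few randomized units, so regression adjustment is an important source of precision. Schochet [1] proposed choosing the covariates by applying the lasso [2] to cluster averages, and then estimating the average treatment effect (ATE) by least squares. His main theorem extends the limit distribution of Knight and Fu [3] to cluster randomization: the scaled lasso error converges to the minimizer of a penalized quadratic with a Gaussian linear term. The number of covariates, $v$, is fixed as the number of clusters, $m$, grows. The case of growing $v$ was left open.

This article treats that case. Let $k$ bound the number of covariates that are selected or nearly selected. Up to logarithmic factors, and under the conditions in Section 3, there are three regimes.

- If $k\ll\sqrt m$, the Knight–Fu distribution approximates all coefficients simultaneously.
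- If $k\gg\sqrt m$, it can fail even for the treatment coefficient alone. It becomes correct again after a nonrandom shift of the Gaussian term. We prove this for $k\ll m^{3/4}$ in every population, and for $k\ll m$ in most populations.
- If $k$ is proportional to $m$, there are populations for which no shift works.

Our first contribution is to the design-based literature. Bloniarz et al. [4] prove normality of a lasso-adjusted ATE estimator when the sparsity is $o(\sqrt m/\log v)$. Zhu et al. [5] treat blocking and rerandomization, and Kakehi [6] uses cross-fitting to avoid sparsity. These results concern treatment effect estimators and do not give the distribution of the lasso coefficients. The treatment component of our shift is a lasso counterpart of the leverage bias studied by Lei and Ding [7].

Our second contribution is to distribution theory for the high-dimensional lasso. For fixed designs with non-Gaussian errors, Choudhury and Das [8] work under selection consistency, and Tian and Taylor [9] approximate a selective pivot, with bounded sparsity in their lasso application. The closest result at nearly linear sparsity is due to Javanmard and Montanari [10]. They obtain a maximum-norm expansion for Gaussian designs and errors, and we borrow their row-sum condition on the covariance matrix. That work and its relatives [11,12,13] average over a random design. Here the covariates and potential outcomes are fixed, and only the assignment is random.

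General Gaussian approximations do not give our result directly. The events of interest are not rectangles in the score, as in Chernozhukov et al. [14], and couplings of the whole score [15,16] cannot be accurate in general once $v$ is of order $m$. We instead couple one block of clusters at a time, and only in the coordinates that can affect the lasso. The proof uses the martingale embedding of Eldan, Mikulincer and Zhai [17], Marton's coupling [18], and Hájek's comparison of sampling schemes [19]. Its random thresholds resemble those of the sparse vector technique [20].

Section 2 gives the framework. Section 3 states the main theorem and lower bounds. Section 4 treats ATE estimation, and Section 5 concludes. The theorems are proved in the appendices.

## 2. Design-Based Framework

We use the setting of [1]. Exactly $mp$ of the $m$ clusters are assigned to treatment, uniformly at random, with indicators $T_j$. Under the stable unit treatment value assumption (SUTVA), cluster $j$ has fixed mean potential outcomes $\bar Y_j(1)$ and $\bar Y_j(0)$, and we observe $\bar y_j=\bar Y_j(T_j)$. The cluster weights $\omega_j>0$ are scaled to average one. Writing $\bar{\bar Y}(t)=m^{-1}\sum_j\omega_j\bar Y_j(t)$, the ATE is $\beta_1=\bar{\bar Y}(1)-\bar{\bar Y}(0)$.

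The cluster covariates $x_j\in\mathbb R^v$ are centered, so $\sum_j\omega_jx_j=0$. Their Gram matrix is $S=m^{-1}\sum_j\omega_jx_jx_j^\top$. Fix a working coefficient vector $\gamma$ and put $\delta=(\beta_1,\gamma)$. Vectors in $\mathbb R^{v+1}$ have a treatment entry, indexed by $0$, and a covariate block, indexed by $x$. Define

$$
\varepsilon_j(t)=\bar Y_j(t)-\bar{\bar Y}(t)-x_j^\top\gamma,\qquad \tau_j=\varepsilon_j(1)-\varepsilon_j(0).
$$

No linear model is assumed to hold. Since $\sum_j\omega_j\tau_j=0$, the score can be written as

$$
W=\frac1{\sqrt m}\sum_j\omega_j\binom{T_j-p}{x_j}\varepsilon_j(T_j)=b+\frac1{\sqrt m}\sum_j(T_j-p)a_j. \tag{1}
$$

Here $a_j$ is the vector $\omega_j\big((1-p)\varepsilon_j(1)+p\varepsilon_j(0),\ \tau_jx_j\big)$ minus its average over $j$, and

$$
b_0=0,\qquad b_x=m^{-1/2}\sum_j\omega_jx_j\{p\varepsilon_j(1)+(1-p)\varepsilon_j(0)\}.
$$

We allow $b\ne0$ because, when $v>m$, a sparse $\gamma$ will rarely solve all the normal equations. The Gaussian counterpart of $W$ is

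$$
G\sim N(b,\Sigma),\qquad \Sigma=\frac{p(1-p)}m\sum_ja_ja_j^\top. \tag{2}
$$

Throughout, $L=\log\{m(v+1)\}$, and $\|\cdot\|$ is the Euclidean or operator norm.

## 3. Lasso Estimation with Many Covariates

### 3.1. The estimator and its approximation

Let $p^*=m^{-1}\sum_j\omega_jT_j$ and $z_j=(T_j-p^*,x_j)$, and let $\tilde y_j$ be $\bar y_j$ minus its weighted mean. The pooled lasso is any minimizer

$$
\hat\delta_\lambda\in\arg\min_d\Big\{\tfrac12\sum_j\omega_j(\tilde y_j-z_j^\top d)^2+\sqrt m\,\lambda\|d\|_1\Big\}. \tag{3}
$$

The penalty in [1] is $\lambda_m=2\sqrt m\lambda$. We let $\lambda$ range over a grid $\Lambda$. Put

$$
\hat Q=m^{-1}\sum_j\omega_jz_jz_j^\top,\qquad \hat W=m^{-1/2}\sum_j\omega_jz_j\varepsilon_j(T_j).
$$

Then $\hat u_\lambda=\sqrt m(\hat\delta_\lambda-\delta)$ minimizes $\frac12u^\top\hat Qu-u^\top\hat W+\lambda\|\sqrt m\delta+u\|_1$.

The vector $\hat c_\lambda=\hat W-\hat Q\hat u_\lambda$ contains the scaled cross-products of the regressors with the lasso residuals. Its entries lie in $[-\lambda,\lambda]$ and equal $\pm\lambda$ for selected variables. We measure model size by the observable count

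$$
\hat k=\#\{q\ge1:\ |\hat c_{\lambda,q}|\ge\lambda-1/L\ \text{ for some }\lambda\in\Lambda\}.
$$

Let $\Omega$ be a positive definite matrix that approximates $S$, and put $Q=\mathrm{diag}\{p(1-p),\Omega\}$. The Knight–Fu map is

$$
u_\lambda(w)=\arg\min_u\big\{\tfrac12u^\top Qu-u^\top w+\lambda\|\sqrt m\delta+u\|_1\big\}. \tag{4}
$$

Finally, define

$$
F_\lambda=(Q-\hat Q)\hat u_\lambda,\qquad \Delta_{\lambda,q}=\text{a median of }F_{\lambda,q}\text{ over the randomization distribution}. \tag{5}
$$

The shift $\Delta_\lambda$ is a nonrandom feature of the population.

### 3.2. Distribution of the lasso estimator

The conditions involve a constant $A\ge2$, an integer $k\ge1$, and numbers $\eta\ge0$ and $\epsilon\le1/4$.

(C1) SUTVA and complete randomization hold, with $p(1-p)\ge1/A$.

(C2) For all $j,q,t$, we have $\omega_j\le A$, $|\tau_j|\le A$, $|x_{jq}|\le A\sqrt L$, and $|\varepsilon_j(t)|\le A\sqrt L$. Also $\|b\|_\infty\le AL$.

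(C3) $\|\Omega\|\le A$, and the inverse of every principal submatrix of $\Omega$ has absolute row sums at most $A$.

(C4) $\|(S-\Omega)_{JJ}\|\le\eta$ for all sets $J$ of at most $4k$ covariates.

(C5) $\Lambda\subset[0,AL]$ has at most $m$ elements, $\gamma$ has at most $k$ nonzero entries, and $P(\hat k>k)\le\epsilon$.

**Theorem 1.** *Let $\kappa=1+k^{1/2}m^{-1/4}$ and*

$$
r_x=m^{-1/4}+\sqrt{k/m}+\kappa\eta,\qquad r_0=m^{-1/4}+\kappa\sqrt{k/m}.
$$

*(a) Every population. There are constants $c,C>0$, depending only on $A$, with the following property. If (C1)–(C5) hold and $L^{12}r_x\le c$, then $T$ and $G$ can be defined on one probability space so that, with probability at least $1-\epsilon-C/m$, for all $\lambda\in\Lambda$,*

$$
\max_{1\le q\le v}\big|\hat u_{\lambda,q}-u_{\lambda,q}(G+\Delta_\lambda)\big|\le CL^{10}r_x,\qquad
\big|\hat u_{\lambda,0}-u_{\lambda,0}(G+\Delta_\lambda)\big|\le CL^{10}r_0. \tag{6}
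$$

*The shift satisfies*

$$
|\Delta_{\lambda,0}|\le CL^2k/\sqrt m,\qquad \|\Delta_{\lambda,x}\|_\infty\le CL^2\big(\eta\sqrt k+\sqrt{k/m}\big). \tag{7}
$$

*(b) Most populations. Fix $\sigma>0$ and any population. Add $\sigma Z_j$ to both potential outcomes of cluster $j$, where the $Z_j$ are independent standard normal variables, and then hold $Z$ fixed. For all $Z$ outside a set of probability $1/m$, part (a) holds for the resulting population with $\kappa=1$. The constants now also depend on $\sigma$.*

*Remark 1.* If the covariates were generated as independent sub-Gaussian vectors with covariance $\Omega$, then (C4) typically holds with $\eta$ of order $\sqrt{kL/m}$. Ignoring powers of $L$, the errors in (6) then vanish for $k\ll m^{3/4}$ in part (a) and for $k\ll m$ in part (b). The shift vanishes for $k\ll\sqrt m$. If $S$ itself satisfies (C3), we can take $\eta=0$. The covariate coefficients then follow the unshifted distribution for $k\ll m$ in every population.

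*Remark 2.* Condition (C3) holds for any fixed positive definite matrix, for bounded matrices that are diagonally dominant by a fixed margin, and for the autoregressive correlations simulated in [1]. We impose no irrepresentable condition and no lower bound on the nonzero coefficients. The matrix $\Sigma$ may be singular, as it is when $v\ge m$ or when treatment effects are constant.

*Remark 3.* The sparsity requirements in (C5) are automatic if $k=v$. For larger $v$, suppose that $\Lambda=\{\lambda\}$ with $\lambda\ge4$, that $\delta$ has $s\ge1$ nonzero entries, and that $k$ is a large multiple of $s$. On the event $\|\hat W\|_\infty\le\lambda/4$, the usual bound under sparse eigenvalue conditions [21] gives $\hat u^\top\hat Q\hat u\le Cs\lambda^2$. Each covariate counted in $\hat k$ has $|(\hat Q\hat u)_q|\ge\lambda/2$, so $\hat k\le Cs$. Condition (C5) also permits smaller penalties that produce many false selections.

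*Remark 4.* Suppose that $v$ and $\delta$ are fixed, $b\to0$, and $S$, $\Sigma$, $p$, and $\lambda$ converge, with $\lim S$ nonsingular. Taking $\Omega=S$ and $k=v$ recovers the limit in Theorem 1 of [1] under (C2), with one correction. That theorem states a block-diagonal score covariance, but $\Sigma_{0x}$ need not vanish. For example, take $v=1$, $p=1/2$, and equal weights. Let $(x_j,\tau_j)$ take each value in $\{-1,1\}^2$ equally often, and let $\varepsilon_j(t)=x_j\tau_j+(t-\frac12)\tau_j$. The two entries of $W$ are then identical, with limiting variance $1/4$.

### 3.3. Sharpness

The next theorem shows that the rate $\sqrt{k/m}$ and the shift are both needed. Its examples have $p=1/2$, equal weights, $\Lambda=\{1\}$, $S=\Omega=I$, and $k=v$, so that $\eta=\epsilon=0$.

**Theorem 2.** *Let $h$ be a power of 2 and $m$ a multiple of $4h$, with $m\to\infty$.*

*(a) If $h/\log m\to\infty$, there are populations satisfying (C1)–(C5) with fixed $A$ and $k=h-2$ such that, for all nonrandom shifts $\Delta$ and all couplings,*

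$$
\liminf P\Big(\|\hat u_x-u_x(G+\Delta)\|_\infty>\tfrac1{40}\sqrt{k/m}\Big)\ge\tfrac12 .
$$

*This remains true after any perturbation of the form in Theorem 1(b) that preserves (C2).*

*(b) If $h/\sqrt m\to\infty$, there are populations satisfying (C1)–(C5) with fixed $A$, $k=h-1$, and $\beta_1=0$ for which $u_0(G)=0$ almost surely, while $P(|\hat u_0|\ge ck/\sqrt m)\to1$ for an absolute constant $c>0$.*

In part (b), the lasso selects the treatment indicator with probability tending to one, although the ATE is zero and the unshifted approximation never selects it.

## 4. Second-Stage ATE Estimation

Let $\hat\lambda\in\Lambda$ be chosen by any rule, including leave-one-out cross-validation. Let $\hat\beta_{OLS}$ be the treatment coefficient from the weighted regression of the cluster averages on treatment and the selected covariates. Let $\hat\beta_R$ be the weighted treatment-control difference in means of $\bar y_j-x_j^\top\hat\delta_{\hat\lambda,x}$. Put $V=\Sigma_{00}/\{p(1-p)\}^2$, which is $V_{ATE}$ in [1] up to a factor $(m-1)/m$.

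**Corollary 1.** *Consider a sequence of populations covered by Theorem 1, with $A$ and $\sigma$ fixed, $\epsilon\to0$, $L^{12}r_x\to0$, and $\Sigma_{00}\ge1/A$.*

*(a) If $L^2k/\sqrt m\to0$, then $\sqrt{m/V}(\hat\beta_{OLS}-\beta_1)\xrightarrow{d}N(0,1)$.*

*(b) If $L^3\kappa\sqrt{k/m}\to0$, then*

$$
V^{-1/2}\Big\{\sqrt m(\hat\beta_R-\beta_1)-\frac{\Delta_{\hat\lambda,0}}{p(1-p)}\Big\}\xrightarrow{d}N(0,1).
$$

Part (a) is a clustered analogue of known results below the $\sqrt m$ threshold [4]. Part (b) shows that above this threshold the pooled lasso adjustment can acquire a bias, while its fluctuations remain normal with the same variance.

## 5. Conclusions

The Knight–Fu description of the lasso under cluster randomization extends to far more covariates than clusters, and to selected models much larger than $\sqrt m$. For such models, the additional effect of high dimension is a nonrandom shift of the score.

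The results have several limits. We do not know whether the factor $\kappa$ is needed for worst-case populations. The shift is defined and bounded but not estimated, so Corollary 1(b) does not by itself give confidence intervals. Condition (C2) bounds the data, whereas [1] uses Lindeberg conditions for fixed $v$. Finally, the powers of $L$ have not been optimized and are too large to give numerical guidance for small trials.

# Appendix A. Proof of Theorem 1

The optimality conditions for (3) and (4) give the exact identity

$$
\hat u_\lambda=u_\lambda(\hat W+F_\lambda),\qquad \hat c_\lambda=c_\lambda(\hat W+F_\lambda),\qquad\text{where } c_\lambda(w)=w-Qu_\lambda(w). \tag{A.1}
$$

Lemmas A.1–A.3 show that the score can be replaced by a Gaussian vector inside $u_\lambda$. Lemmas A.4 and A.5 show that $F_\lambda$ is nearly constant.

Constants $c,C$ may change from line to line. The assumption $L^{12}r_x\le c$ makes $m$ large and makes $\eta$ and $L^{12}\sqrt{k/m}$ small. An event is *negligible* if its probability is at most $Ce^{-4L}$. We use Hoeffding's inequality both for independent sums and for sampling without replacement [22].

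**Lemma A.1.** *Let $J\subset\{1,\dots,v\}$. Suppose that $\sqrt m\gamma+u_{\lambda,x}$ vanishes outside $J$ at both $w$ and $w'$. Then*

$$
\max\big\{\|u_{\lambda,x}(w)-u_{\lambda,x}(w')\|_\infty,\ \|c_{\lambda,J}(w)-c_{\lambda,J}(w')\|_\infty\big\}\le A^2\|w_J-w'_J\|_\infty .
$$

*The hypothesis always holds for $J=\{1,\dots,v\}$. Also, $|u_{\lambda,0}(w)-u_{\lambda,0}(w')|\le A|w_0-w'_0|$.*

*Proof.* The treatment coordinate is a scalar soft-thresholding problem, which gives the last claim. Both covariate solutions solve the problem restricted to $J$, which depends on the score only through its entries in $J$.

Along the segment from $w_J$ to $w'_J$, the restricted solution is continuous and piecewise affine. On a piece with active set $I$, we have $du_I=\Omega_{II}^{-1}dw_I$ and $dc_I=0$. For $q\in J\setminus I$ and $I'=I\cup\{q\}$, block inversion gives

$$
dc_q=dw_q-\Omega_{qI}\Omega_{II}^{-1}dw_I=\frac{(\Omega_{I'I'}^{-1}dw_{I'})_q}{(\Omega_{I'I'}^{-1})_{qq}} .
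$$

The denominator is at least $1/A$. Apply (C3) and sum over the pieces. ∎

The next lemma applies the embedding method of [17], with errors measured in operator norm.

**Lemma A.2.** *Let $U=\sum_j\xi_jg_j$ be a sum of at most $m$ terms, where the $\xi_j$ are independent centered Bernoulli$(p)$ variables, $g_j\in\mathbb R^d$ with $d\le v+1$, and $\|g_j\|\le\beta$. Then $U$ can be coupled with a centered Gaussian vector $U'$ of the same covariance so that $\|U-U'\|_\infty\le C\beta L^{5/2}$ outside a negligible event.*

*Proof.* Realize $\xi_j$ as the value of an independent Brownian motion at its exit time $\nu_j$ from $(-p,1-p)$. Then $E\nu_j=p(1-p)$ and $P(\nu_j>t)\le Ce^{-ct}$. Put

$$
V_t=\sum_j1\{\nu_j>t\}g_jg_j^\top,\qquad \bar V_t=EV_t .
$$

The weighted sum of the stopped motions has covariation rate $V_t$. Hence, on an enlarged space, $U=\int_0^\infty V_t^{1/2}d\mathsf B_t$ for a $d$-dimensional Brownian motion $\mathsf B$. The vector $U'=\int_0^\infty\bar V_t^{1/2}d\mathsf B_t$ is Gaussian with the required covariance.

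Fix $t$ and let $s=5L$. We use the identity

$$
V_t^{1/2}-\bar V_t^{1/2}=\frac1\pi\int_0^\infty\mu^{1/2}R_\mu\,d\mu,\qquad R_\mu=(\bar V_t+\mu)^{-1}-(V_t+\mu)^{-1}.
$$

With $D_\mu=(\bar V_t+\mu)^{-1/2}(V_t-\bar V_t)(\bar V_t+\mu)^{-1/2}$, we have

$$
\|R_\mu\|\le\mu^{-1}\min(1,2\|D_\mu\|),\qquad \|R_\mu\|\le m\beta^2\mu^{-2}.
$$

The matrix $D_\mu$ is a sum of independent centered symmetric matrices of norm at most $\beta^2/\mu$, and $\|ED_\mu^2\|\le\beta^2/\mu$. The matrix Bernstein inequality [23] therefore gives

$$
P(\|D_\mu\|\ge z)\le2d\exp\{-z^2\mu/(3\beta^2)\},\qquad 0\le z\le1 .
$$

So $(E\|R_\mu\|^s)^{1/s}\le C\beta\sqrt L\,\mu^{-3/2}$. Use this bound for $\beta^2\le\mu\le m^2\beta^2$, and the deterministic bounds elsewhere. Minkowski's inequality yields

$$
\big(E\|V_t^{1/2}-\bar V_t^{1/2}\|^s\big)^{1/s}\le C\beta L^{3/2}.
$$

Let $t_1=CL$ with $C$ large. Continuous martingales starting at zero satisfy $\|M\|_{L^s}\le2\sqrt s\,\|\langle M\rangle^{1/2}\|_{L^s}$ [24]. Thus each coordinate of $\int_0^{t_1}(V_t^{1/2}-\bar V_t^{1/2})d\mathsf B_t$ has $L^s$ norm at most $C\beta L^{5/2}$. Markov's inequality and a union bound control all coordinates outside a negligible event.

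Outside another negligible event, all $\nu_j\le t_1$. Finally, the part of $U'$ after $t_1$ is Gaussian with coordinate variances at most $Cm\beta^2e^{-ct_1}\le\beta^2$, so it obeys the same bound. ∎

For the next lemma, let $T_j^\circ$ be independent Bernoulli$(p)$ variables, and define

$$
W^\circ=b+m^{-1/2}\sum_j(T_j^\circ-p)a_j,\qquad s_q(w)=\min_{\lambda\in\Lambda}\big\{\lambda-|c_{\lambda,q}(w+\Delta_\lambda)|\big\},\quad q\ge1 .
$$

If $s_q(w)>0$, then covariate $q$ is unselected at every penalty. By Lemma A.1, $s_q$ is $A^2$-Lipschitz in the maximum norm.

**Lemma A.3.** *There is a coupling of $T^\circ$ and $G$ such that, outside an event of probability $C/m$, the inequality $\#\{q:s_q(W^\circ)\le1/(2L)\}\le k$ implies*

$$
\max_{\lambda\in\Lambda}\|u_\lambda(W^\circ+\Delta_\lambda)-u_\lambda(G+\Delta_\lambda)\|_\infty\le CL^{10}\sqrt{k/m}.
$$

*Proof.* Let $\rho=1/(12L^2)$ and $K=2e^3(k+16L)$. Draw independent exponential thresholds $\zeta_1,\dots,\zeta_v$ with mean $\rho$. Split the clusters into $N=\lceil CL^6\rceil\le m$ blocks of size at most $2m/N$, and write $W^\circ=b+U_1+\dots+U_N$ accordingly.

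*Construction.* We replace the blocks in order by Gaussian vectors $U_l'$ with the same covariances. At step $l$, put

$$
Y_l=b+\sum_{i<l}U'_i+\sum_{i>l}U_i,\qquad J_l=\{q:s_q(Y_l)\le\zeta_q+2\rho\}.
$$

If $|J_l|\le K$, couple the coordinates of $U_l'$ in $J_l\cup\{0\}$ to those of $U_l$ by Lemma A.2, with $\beta=C\sqrt{KL/m}$. Draw the other coordinates from their Gaussian conditional distribution. If $|J_l|>K$, draw $U_l'$ independently.

In either case, $U_l'$ has the required Gaussian law given $\zeta$, the earlier $U_i'$, and the later $U_i$. By induction, $\zeta,U'_1,\dots,U'_l,U_{l+1},\dots,U_N$ are independent for each $l$. Put $H_0=W^\circ$ and $H_l=Y_l+U'_l$. Then $H_{l-1}=Y_l+U_l$, and $G=H_N$ has the law (2).

*Exceptional events.* Let $J_l^-=\{q:s_q(Y_l)\le\zeta_q-\rho\}$. For each $l$, the following statements fail only on a negligible event.

1. $\max_q\zeta_q+\rho\le1/(2L)$.
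2. $A^2\|U_l\|_\infty\le\rho$ and $A^2\|U'_l\|_\infty\le\rho$.
3. If $|J_l^-|\le k$, then $|J_l|\le K$.
4. If $|J_l|\le K$, then $U_l$ and $U_l'$ differ by at most $CL^{7/2}\sqrt{k/m}$ in each coordinate of $J_l\cup\{0\}$.

Statement 1 is an exponential tail bound. Statement 2 holds because both norms are at most $CL/\sqrt N$ outside a negligible event. Statement 4 is Lemma A.2, since $K\le CkL$.

For statement 3, condition on $Y_l$ and $J_l$. By the memoryless property, the members of $J_l$ belong to $J_l^-$ independently, each with probability at least $e^{-3}$. If $|J_l|>K$, the conditional mean of $|J_l^-|$ is at least $2(k+16L)$. Chernoff's bound then gives $|J_l^-|\le k$ a probability of at most $e^{-4L}$.

*Induction.* Assume statements 1–4 for all $l$, and assume the inequality in the lemma. Put $\psi_q(w)=(\zeta_q+\rho-s_q(w))_+$. By statement 1, $\psi(H_0)$ has at most $k$ nonzero entries.

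Suppose that $\|\psi(H_{l-1})-\psi(H_0)\|_\infty<\rho$. For $q\in J_l^-$, statement 2 gives $\psi_q(H_{l-1})\ge\rho$, and hence $\psi_q(H_0)>0$. Thus $|J_l^-|\le k$, and $|J_l|\le K$.

For $q\notin J_l$, statement 2 gives $s_q>\zeta_q+\rho$ at both $H_{l-1}$ and $H_l$. Such a covariate is unselected and has $\psi_q=0$ at both points. Lemma A.1 with $J=J_l$ and statement 4 now show that $\psi$ and every $u_\lambda(\cdot+\Delta_\lambda)$ change by at most $CL^{7/2}\sqrt{k/m}$ in maximum norm at step $l$.

Over all $N$ steps these changes total at most $CL^{19/2}\sqrt{k/m}$, which is less than $\rho$. This closes the induction and proves the lemma. ∎

We now turn to $F_\lambda$ and treat parts (a) and (b) of the theorem together. A *point* means $T$ in case (a) and $(T,Z)$ in case (b), where we set $\kappa=1$. Let $P^\circ$ be the law under which the $T_j$ are independent Bernoulli$(p)$ variables, independent of $Z$.

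For $y\in\mathbb R^m$, define $Xy=m^{-1/2}\sum_j\omega_jy_jx_j$. Let $\|w\|_*$ be the largest Euclidean norm of at most $4k$ entries of $w$. By (C3) and (C4), the eigenvalues of $S_{JJ}$ lie in $[1/(2A),2A]$ whenever $|J|\le4k$. Hence

$$
\|Xy\|_*\le C\|y\|. \tag{A.2}
$$

For a number $\alpha$ with $|\alpha|\le\sqrt m$, define vectors $y$ and $\bar T$ in $\mathbb R^m$ as follows.

- In case (a), $y_j=\varepsilon_j(T_j)-\alpha T_j/\sqrt m$ and $\bar T=T$.
- In case (b), $y_j=\varepsilon_j(T_j)+\sigma Z_j-\alpha T_j/\sqrt m$, using the unperturbed residuals, and $\bar T=E^\circ(T\mid y)$.

Since $X$ sends constant vectors to zero, $Xy=W_x-\alpha XT/\sqrt m$ in both cases.

**Lemma A.4.** *Let $\mathcal B$ be a set of points with $P^\circ(\mathcal B)\ge m^{-7}$. Attach to each point of $\mathcal B$ a vector $\phi\in\mathbb R^v$ with at most $2k$ nonzero entries. Outside an event of $P^\circ$-probability $e^{-10L}$, every point has a neighbor in $\mathcal B$, marked by $\dagger$, such that*

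$$
\|X(y-y^\dagger)\|_*\le CL^2\kappa,\qquad |\phi^{\dagger\top}X(T-\bar T^\dagger)|\le CL^2\kappa\|\phi^\dagger\| .
$$

*Proof in case (a).* It suffices to find a neighbor within $CL^2\kappa$ in the pseudometric

$$
D(T,T^\dagger)=\|X(y-y^\dagger)\|_*+\|X(T-T^\dagger)\|_* .
$$

Each term has the form $\|X\,\mathrm{diag}(g)(T-T^\dagger)\|_*$ for a fixed $g$ with $\|g\|_\infty\le A+1$.

Let $\mathcal A$ be any set with $P^\circ(\mathcal A)\ge e^{-10L}$. Following Marton [18], generate $T\sim P^\circ$ and $T'\sim P^\circ(\cdot\mid\mathcal A)$ one coordinate at a time, using a common uniform variable for $T_j$ and $T_j'$. Let $p+d_j$ be the conditional probability that $T'_j=1$. The chain rule for relative entropy and Pinsker's inequality give $E\|d\|^2\le5L$.

Write $T'_j-T_j=d_j+\xi_j$. The $\xi_j$ are martingale differences, bounded by one, with conditional variances at most $|d_j|$. For fixed $f\in[-1,1]^m$ and $0<\theta\le1$, it follows that

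$$
E\exp\big(\theta f^\top\xi-\theta^2\|d\|_1\big)\le1 .
$$

By Jensen's inequality, the expected maximum of $f^\top\xi$ over $2v$ such vectors is at most $\log(2v)/\theta+\theta\sqrt{5mL}$. With $\theta=(L/m)^{1/4}$, this is at most $CL^{3/4}m^{1/4}$.

The entries of $X\,\mathrm{diag}(g)$ are bounded by $C\sqrt{L/m}$. Use (A.2) for $d$, and $\|\cdot\|_*\le2\sqrt k\|\cdot\|_\infty$ for the term containing $\xi$. This gives

$$
E\,D(T,T')\le R:=C\big(\sqrt L+L^{5/4}k^{1/2}m^{-1/4}\big)\le CL^2\kappa .
$$

Taking $\mathcal A=\mathcal B$ shows that the distance to $\mathcal B$ has $P^\circ$-mean at most $R$. Its conditional mean on any admissible $\mathcal A$ is then at most $2R$. So the set where it exceeds $2R$ has probability less than $e^{-10L}$.

*Proof in case (b).* The $y_j$ are independent. Each is a two-point variable of range at most $A+1$ plus independent $N(0,\sigma^2)$ noise. Such a law satisfies a logarithmic Sobolev inequality whose constant depends only on the range and on $\sigma$ [25]. By tensorization, 1-Lipschitz functions of $y$ are sub-Gaussian with a constant that does not depend on $m$ [26].

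Hence, outside an event of probability $e^{-10L}/2$, some point of $\mathcal B$ has $\|y-y^\dagger\|\le C\sqrt L$. Choose it as a measurable function of $y$ alone, using a countable dense subset of the $y$-values of $\mathcal B$. The first inequality follows from (A.2).

Given $y$, the $T_j$ are independent with means $\bar T_j$, and $\phi^\dagger$ is fixed. By (A.2), $\|X^\top\phi^\dagger\|\le C\|\phi^\dagger\|$. Hoeffding's inequality gives $|\phi^{\dagger\top}X(T-\bar T)|\le C\sqrt L\|\phi^\dagger\|$ outside an event of probability $e^{-10L}/2$. Finally, $\bar T_j$ is a logistic function of $y_j$ with slope at most $(A+1)/(4\sigma^2)$, so $\|\bar T-\bar T^\dagger\|\le C\sqrt L$. This proves the second inequality. ∎

Write $B=XT$ for the covariate imbalance. Then $\hat Q_{00}=p^*(1-p^*)$, $\hat Q_{x0}=B/\sqrt m$, $\hat Q_{xx}=S$, and $\hat W_x=W_x$. Let $\mathcal G$ be the set of points at which $\sum_jT_j=mp$, $\hat k\le k$, and

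$$
\|W\|_\infty+\|B\|_\infty\le CL,\qquad |p^*-p|\le C\sqrt{L/m},\qquad |\hat W_0-W_0|\le CL/\sqrt m .
$$

Note that $\hat W_0-W_0=-(p^*-p)m^{-1/2}\sum_j\omega_jT_j\tau_j$. So Hoeffding's inequality shows that, in any population satisfying (C1)–(C5), $\mathcal G$ has randomization probability at least $1-\epsilon-C/m$.

Put $\vartheta=L\sqrt{k/m}$, which is small. On $\mathcal G$ we have $\|B\|_*\le C\vartheta\sqrt m$. Thus the principal submatrices of $\hat Q$ that involve at most $4k$ covariates have eigenvalues between $c$ and $C$. The lasso solution is then unique, and $\hat u_{\lambda,x}$ has at most $2k$ nonzero entries. Restricting $\hat Q\hat u_\lambda=\hat W-\hat c_\lambda$ to the support of $\hat u_\lambda$ gives

$$
\|\hat u_\lambda\|\le CL\sqrt k=C\vartheta\sqrt m . \tag{A.3}
$$

Consequently, on $\mathcal G$,

$$
\|F_{\lambda,x}+(S-\Omega)\hat u_{\lambda,x}\|_\infty\le CL\vartheta,\qquad |F_{\lambda,0}+B^\top\hat u_{\lambda,x}/\sqrt m|\le CL\vartheta . \tag{A.4}
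$$**Lemma A.5.** *There are nonrandom vectors $\bar F_\lambda$ such that, on $\mathcal G$ outside a set of $P^\circ$-probability at most $m^{-4}$, for all $\lambda\in\Lambda$,*

$$
\|F_{\lambda,x}-\bar F_{\lambda,x}\|_\infty\le CL^2\big(\kappa\eta+\sqrt{k/m}\big),\qquad |F_{\lambda,0}-\bar F_{\lambda,0}|\le CL^3\kappa\sqrt{k/m}. \tag{A.5}
$$

*Proof.* We may assume that $P^\circ(\mathcal G)>m^{-4}$. Fix $\lambda$ and omit it from the notation. By (A.3) and the pigeonhole principle, there is an $\alpha$ with $|\alpha|\le\sqrt m$ such that $\mathcal G\cap\{|\hat u_0-\alpha|\le1\}$ has probability at least $m^{-5}$. Use this $\alpha$ to define $y$ and $\bar T$, and put

$$
f_0=\hat u_x^\top X\bar T/\sqrt m,\qquad f_q=\{(S-\Omega)\hat u_x\}_q,\quad q\ge1 .
$$

By (A.2), (A.3), and (C4), each $|f_q|\le\sqrt m$ on $\mathcal G$. A second use of the pigeonhole principle gives numbers $\bar f_q$ such that each set

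$$
\mathcal B_q=\mathcal G\cap\{|\hat u_0-\alpha|\le1,\ |f_q-\bar f_q|\le1/m\}
$$

has probability at least $m^{-7}$. Apply Lemma A.4 to each $\mathcal B_q$, with $\phi=\hat u_x$. The exceptional events for all $q$ and $\lambda$ have total probability at most $e^{-9L}\le m^{-9}$.

Take a nonexceptional point of $\mathcal G$, put $t=|\hat u_0-\alpha|$, and consider its neighbor in $\mathcal B_q$. At both points,

$$
\hat c_x=Xy-B(\hat u_0-\alpha)/\sqrt m-S\hat u_x .
$$

Monotonicity of the subdifferential gives $(\hat u_x-\hat u_x^\dagger)^\top(\hat c_x-\hat c_x^\dagger)\ge0$. The difference $\hat u_x-\hat u_x^\dagger$ has at most $3k$ nonzero entries. The lower eigenvalue bound for $S$ therefore yields

$$
\|\hat u_x-\hat u_x^\dagger\|\le C(L^2\kappa+\vartheta t).
$$

For $q\ge1$, (C4) now gives

$$
|f_q-\bar f_q|\le C\eta(L^2\kappa+\vartheta t)+1/m . \tag{A.6}
$$

For $q=0$, write

$$
B^\top\hat u_x-\sqrt m f_0^\dagger=B^\top(\hat u_x-\hat u_x^\dagger)+\hat u_x^{\dagger\top}X(T-\bar T^\dagger).
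$$

Lemma A.4 and (A.3) then give

$$
|B^\top\hat u_x/\sqrt m-\bar f_0|\le C\vartheta(L^2\kappa+\vartheta t). \tag{A.7}
$$

It remains to bound $t$. By (A.1), $p(1-p)\hat u_0=\hat W_0+F_0-\hat c_0$. Combining this with (A.4) and (A.7),

$$
|p(1-p)\hat u_0+\bar f_0|\le CL^2\kappa+C\vartheta^2t .
$$

The set $\mathcal B_0$ contains a nonexceptional point, at which the same inequality holds and $|\hat u_0-\alpha|\le1$. Comparing the two points gives $t\le CL^2\kappa+C\vartheta^2t$. Since $\vartheta$ is small, $t\le CL^2\kappa$. Substitute this into (A.6) and (A.7), use (A.4), and take $\bar F=-\bar f$. ∎

**Proof of Theorem 1**

The number $mp$ is a mode of the Binomial$(m,p)$ law, so $P^\circ(\sum_jT_j=mp)\ge1/(m+1)$. Under complete randomization, the exceptional set in Lemma A.5 therefore has probability at most $2m^{-3}$. In case (b), Markov's inequality shows that its conditional probability given $Z$ is at most $2m^{-2}$, except for a set of $Z$ of probability $1/m$. Fix $Z$ outside that set, and suppose that the resulting population satisfies the hypotheses. The two cases now coincide.

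The bounds (A.3)–(A.5) hold with probability at least $1-\epsilon-C/m>1/2$. Hence the medians $\Delta_\lambda$ lie within the distances (A.5) of $\bar F_\lambda$, and (A.5) also holds with $\Delta_\lambda$ in place of $\bar F_\lambda$. In the same way, (A.3), (A.4), and (C4) give (7).

Next we couple $T$ with $T^\circ$ as in [19]. Draw $m$ independent uniform variables. Let $T$ indicate the $mp$ smallest, and let $T^\circ$ indicate those below $p$. The two sets are nested. Given $\sum_jT_j^\circ$, their difference is a uniformly random subset, whose size is at most $C\sqrt{mL}$ outside a negligible event. Since $\sum_ja_j=0$ and $\|a_j\|_\infty\le C\sqrt L$, Hoeffding's inequality gives

$$
\|W-W^\circ\|_\infty\le CL^{5/4}m^{-1/4}
$$

outside a negligible event.

Thus, with probability at least $1-\epsilon-C/m$, the vectors $\hat W+F_\lambda$ and $W^\circ+\Delta_\lambda$ differ by at most $CL^2r_x$ in each covariate coordinate, and by at most $CL^3r_0$ in the treatment coordinate, for all $\lambda$. By (A.1) and Lemma A.1, the bounds (6) hold on this event with $W^\circ$ in place of $G$. On the same event,

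$$
\max_{\lambda\in\Lambda}\|\hat c_{\lambda,x}-c_{\lambda,x}(W^\circ+\Delta_\lambda)\|_\infty\le CL^2r_x\le1/(2L).
$$

So every covariate with $s_q(W^\circ)\le1/(2L)$ is counted in $\hat k$, and there are at most $k$ of them. Draw $G$ given $T^\circ$ from the coupling in Lemma A.3. That lemma completes the proof. ∎

**Proof of Corollary 1**

We work on $\mathcal G$. Each estimator $\hat\beta$ satisfies

$$
\hat Q_{00}\sqrt m(\hat\beta-\beta_1)=\hat W_0-B^\top u_x/\sqrt m,
$$

where $u_x$ is the scaled error of the covariate coefficients that it uses.

For $\hat\beta_{OLS}$, let $J$ consist of the treatment index and the selected covariates. Refitting adds $\hat Q_{JJ}^{-1}\hat c_{\hat\lambda,J}$ to $\hat u_{\hat\lambda,J}$. So $u_x$ has at most $2k$ nonzero entries and norm at most $CL\sqrt k$, and the last term above is at most $CL^2k/\sqrt m$ in absolute value.

For $\hat\beta_R$, (A.4) and (A.5) show that the right side equals $W_0+\Delta_{\hat\lambda,0}+o_p(1)$.

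In both cases, (7) and the definition of $\mathcal G$ allow us to replace $\hat Q_{00}$ by $p(1-p)$. Since $\max_ja_{j0}^2/\sum_ja_{j0}^2\le CL/m\to0$, the finite population central limit theorem [19,27] gives $W_0/\sqrt{\Sigma_{00}}\xrightarrow{d}N(0,1)$. ∎

# Appendix B. Proof of Theorem 2

Both examples use an $h\times h$ Hadamard matrix whose first column is constant. The counting argument in part (a) is in the spirit of the lattice bound of Zhai [15].

*Part (a).* Divide the clusters into $h$ groups of size $n=m/h$, one for each row. Let $\tau_j$ be the entry in the second column, and let $x_j$ consist of the last $h-2$ entries. Set

$$
\bar Y_j(t)=x_j^\top\gamma+\mu_j+(t-\tfrac12)\tau_j,\qquad \gamma_q=m\ \text{ for all }q,
$$

where the $\mu_j$ are any centered numbers for which (C2) holds. This covers $\mu=0$ and the perturbed populations. We have $S=I$ and $\Sigma_{xx}=I/4$.

Let $n_g$ be the number of treated clusters in group $g$. By Markov's inequality, the event $\mathcal E=\{\sum_g(n_g-n/2)^2\le m/2\}$ has probability at least $1/2$. The unit cubes centered at the corresponding count vectors lie in a ball of radius $\sqrt m$. Comparing volumes, there are at most $(2\pi en)^{h/2}$ such vectors.

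The counts determine $\hat Q$ and $\hat W_x$. On $\mathcal E$, we have $\|B\|^2\le h/2\le m/8$, so $\hat Q\succeq I/10$. Given the counts, $\hat u$ is therefore a 10-Lipschitz function of $\hat W_0$, and $|\hat W_0|\le m$ for large $m$. Also $\|\hat u\|\le Cm\sqrt L$, so every $\sqrt m\gamma_q+\hat u_q$ exceeds one.

Let $r=1/(40\sqrt n)$. For large $m$, the values of $\hat u_x$ on $\mathcal E$ lie within $r$ of a subset of at most $m^2(2\pi en)^{h/2}$ of those values. If $u_x(G+\Delta)$ is within $2r$ of a member of this subset in maximum norm, then every coefficient is active. Soft-thresholding then confines each $G_q$ to an interval of length $4r$, which has joint probability at most $(4r)^{h-2}$. Hence

$$
P\big(\mathcal E,\ \|\hat u_x-u_x(G+\Delta)\|_\infty\le r\big)\le m^2(2\pi en)^{h/2}(4r)^{h-2}\le Cm^32^{-h}\to0 .
$$

*Part (b).* Divide the first $m/2$ clusters into $h$ equal groups. For these clusters, let $\tau_j=1$ and let $x_j$ be $\sqrt2$ times the last $h-1$ entries of the group's row. For the remaining clusters, let $\tau_j=-1$ and $x_j=0$. Set $\gamma=0$ and $\bar Y_j(t)=(t-\frac12)\tau_j$.

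Then $\beta_1=0$, $S=I$, $\hat W_0=0$, and $\hat W_x=B$. Also $G_0=0$, so $u_0(G)=0$. The optimality conditions for the lasso give

$$
\hat u_q=\mathrm{soft}\big\{(1-\hat u_0/\sqrt m)B_q\big\},\qquad \big|\hat u_0/4+B^\top\hat u_x/\sqrt m\big|\le1,
$$

where $\mathrm{soft}(z)=\mathrm{sgn}(z)(|z|-1)_+$.

All pairs $(B_q,B_{q'})$ with $q\ne q'$ have the same law, which converges to $N(0,I_2/4)$ [27]. By Chebyshev's inequality, $\#\{q:|B_q|\ge4\}\ge ck$ with probability tending to one. On this event, if $\hat u_0\le\sqrt m/2$, then every $B_q\hat u_q$ is nonnegative and at least $ck$ of these products are 4 or more. It follows that

$$
|\hat u_0|\ge\min\big\{\sqrt m/2,\ 16ck/\sqrt m-4\big\}.
$$

This proves the claim, because $k\le m$ and $k/\sqrt m\to\infty$. ∎
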